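# Hiding Proxy Degrees in Distributed Nonconvex Optimization: Inverse-Ackermann Bounds on the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed optimization by polynomial approximation, the length of a transmitted vector can reveal the degree of a local proxy. He, He, Chen and Guan proposed to hide these degrees within a fixed number of insertion rounds and at no extra communication. We determine how many rounds this goal requires against their eavesdropper, who hears everything a target agent sends and, with probability $p$ per round, everything it receives. Let $m$ be the largest degree and $\lambda=\lambda(m)$ its inverse Ackermann value. For $B$-strongly-connected networks of $N$ labelled agents, we give an algorithm that needs no bound on $m$ and sends messages of length nearly linear in $m$. It limits the eavesdropper's advantage to $\delta$ in $(1+o(1))B\lambda\,(N+\log_{1/p}(\lambda/\delta))$ rounds.

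We prove worst-case lower bounds for all randomized algorithms that find an $\epsilon$-minimizer, $\epsilon\le 1/(4N)$, with failure probability at most $\delta\le p/9$, using messages whose bit length is bounded by a primitive recursive function of $m$. Without pre-shared keys and with the other parameters fixed, our round count is optimal within a factor $2+o(1)$, so the answer is $\Theta(\lambda\log\lambda)$. If instead $\delta=\lambda^{-\omega(1)}$ and the parameters obey a mild growth condition, its leading constant is optimal. With pre-shared keys, $\Omega(\lambda)$ rounds are still necessary.

## I. Introduction

A network of agents can minimize an average of univariate nonconvex objectives globally by working with polynomials. Each agent replaces its objective by a Chebyshev proxy, the network averages the coefficient vectors, and each agent minimizes the result [2]. The degree of a proxy adapts to the objective, so simple objectives are cheap to communicate.

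### A. Motivations

This adaptivity creates a privacy problem. A long vector identifies an agent with a complicated objective, however well its entries are masked. He, He, Chen and Guan [1] address the problem in their algorithm PR-CPOA. An agent inserts its perturbed coefficients in random blocks during $K_1$ rounds, in order to leave the dimension uncertain without increasing the communication complexity.

The agents could instead pad every vector to a public bound on the degree. However, the objectives in [1] have unspecified Lipschitz constants, so no such bound is available. The agents could also begin by computing the largest degree privately. But the messages of that computation must have lengths independent of who holds the large degree, and they must be short when nobody does. The difficulty thus reappears on a smaller scale.

We ask how many rounds are needed to hide the degrees when the message length may depend only on the largest degree actually present.

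### B. Contributions

Let $\lambda$ be the inverse Ackermann function, defined in Section II-B. The lower bounds below assume accuracy $\epsilon\le1/(4N)$, a small failure probability, and messages of finite bit length. The length may be any primitive recursive function of the largest degree $m$.

- We construct an algorithm that hides the local objectives, including their degrees, up to the global proxy and $m$ (Theorem 1). It uses $\lambda(m)+O(\log\lambda(m))$ private summations. For fixed network and privacy parameters it takes $O(\lambda(m)\log\lambda(m))$ rounds, independently of $\epsilon$, whereas PR-CPOA takes $O(\log(m/\epsilon))$. The price is that agents have labels and a message carries up to $N$ vectors.
- We prove that no bounded number of rounds suffices for any fixed advantage $\delta<p$, even with pre-shared secret keys (Theorem 2).
- Without pre-shared keys, we prove that $\Omega(\lambda\log\lambda)$ rounds are necessary for every fixed $\delta\le p/9$ (Theorem 3). For fixed parameters this matches the algorithm within a factor $2+o(1)$.
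- Again without pre-shared keys, we prove that for sufficiently small $\delta$ the network delay and the waiting time for an unobserved round must both be paid about $\lambda$ times (Theorem 4). This gives the exact leading constant in the regime of Corollary 5(iii).

The lower bounds do not require an algorithm to use proxies, consensus or additive noise. They are asymptotic statements: $\lambda(m)\le4$ for every degree that can occur in practice, and the algorithm then uses at most seven summations.

### C. Organization

Section II sets out the model, and Section III presents the algorithm. Section IV states its guarantees and the lower bounds. Section V discusses related work, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Description and Preliminaries

### A. Problem Description

Agents $1,\dots,N$, with $N\ge2$, wish to solve
$$\min_{x\in[-1,1]} f(x)=\frac1N\sum_{i=1}^N f_i(x),$$
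whose optimal value is $f^*$.

**Assumption 1.** Each $f_i$ is a real polynomial with $|f_i|\le1$ on $[-1,1]$.

We write $m=\max\{2,\max_i\deg f_i\}$. For general Lipschitz objectives, the $f_i$ are the normalized proxies, and a proxy error $\epsilon_1$ adds $2\epsilon_1$ to the final error.

**Assumption 2.** Round $t=1,2,\dots$ uses a directed graph $\mathcal G^t$ without loops. The sequence is fixed in advance and is $B$-strongly-connected: the union of the graphs in each window $\{jB+1,\dots,(j+1)B\}$, $j\ge0$, is strongly connected.

Messages are finite binary strings and arrive in the round in which they are sent. What an agent sends depends on its input, its random coins, and what it received in earlier rounds. The coins are independent of the inputs. Unless pre-shared keys are explicitly allowed, the coins of different agents are also independent of one another.

Our algorithm broadcasts one message per agent and round. Besides the design parameters, an agent needs only $N$, $B$, its label and its current out-degree. The lower bounds allow different messages on different links and full knowledge of the graph sequence.

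**Definition 1.** An algorithm is a *$(T,\Phi,\eta)$-solver up to degree $M$* if, for all inputs with $m\le M$, the following holds with probability at least $1-\eta$. No message has more than $\Phi(m)$ bits, and by round $T$ every agent outputs a point $x$ with $f(x)\le f^*+\epsilon$.

### B. Preliminaries

Write $F^{[s]}$ for the $s$-fold iterate of $F$. For integers $x\ge2$, let
$$A_1(x)=2x,\qquad A_{j+1}(x)=A_j^{[x]}(x),\qquad \lambda(m)=\min\{j\ge1:A_j(2)>m\}.$$
Thus $A_2(x)=x2^x$, and $A_j(2)=4,8,2048$ for $j=1,2,3$. The number $A_4(2)$ exceeds a tower of 2048 twos.

Each $A_j$ is strictly increasing and takes even values. Moreover, $A_j(x)\ge2x$ and $A_{j+1}(x)\ge A_j^{[2]}(x)$, with equality in the latter for $x=2$. Every primitive recursive function is bounded by some $A_c$.

### C. Models of Adversaries of Privacy

We use the information set of [1, Assumption 4], with independent observations.

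**Assumption 3.** An eavesdropper knows the algorithm and the graph sequence, and has one target agent. It sees every message that the target sends. Each round is *observed* independently with probability $p\in(0,1)$. In an observed round the eavesdropper also sees every message that the target receives.

The eavesdropper's *view* consists of these messages and the set of observed rounds. It does not contain the coins of any agent.

### D. Privacy Requirement

We say that an agent *holds* $g$ if its objective is $g$ and all other objectives are zero.

**Definition 2.** An algorithm is *$\delta$-hiding* if the following is true for all agents $u\ne v$ and every admissible polynomial $g$. With target $u$, the laws of the view when $u$ holds $g$ and when $v$ holds $g$ are within total variation distance $\delta$.

This is a weak requirement, which makes the lower bounds stronger. The two cases have the same global objective and the same largest degree, and the eavesdropper may know $g$. Our algorithm satisfies a stronger requirement.

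*Remark 1 (connection with $(\alpha,\beta)$-data-privacy [3]).* Suppose that the two cases are equally likely and that $\alpha$ is less than half the $\ell_1$-norm of the coefficient vector of $g$. Then the best probability of estimating the coefficients of $u$ within $\alpha$, averaged over the view, is $(1+\mathrm{TV})/2$. Here $\mathrm{TV}$ is the distance in Definition 2.

*Remark 2 (blockwise insertion).* In the first insertion round of PR-CPOA, an agent with proxy degree $m_i$ transmits a vector with $\mathrm{Bin}(m_i+1,1/K_1)$ entries. An agent with zero objective transmits at most three. For fixed $K_1$, the distance in Definition 2 therefore tends to $1$ as $m_i\to\infty$.

## III. Design of the Algorithm

Fix $\epsilon,\eta,\delta\in(0,1)$. The algorithm is a sequence of *sweeps* $r=1,2,\dots$, each of which computes one vector sum. Let
$$w_r=\frac1{2r\lceil\log_2(r+1)\rceil^2},\qquad K_r=\Big\lceil\log_{1/p}\frac N{\delta w_r}\Big\rceil .$$
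Grouping the indices dyadically gives $\sum_r w_r<1$.

The agents maintain a common integer $L$, initially $2$. Sweep $r$ works over $\mathbb F_q$, where $q$ is the least prime greater than
$$\max\{N^N,\ 1/(\eta w_r),\ 72NL^2/\epsilon\}.$$

### A. Private Summation

In a sweep, agent $i$ contributes a vector $a_i$ of a commonly known length.

*Step 1: Masking.* In each of $BK_r$ rounds $t$, every agent $j$ broadcasts a fresh uniform vector $\rho_j^t$. Let $o_j^t$ be its out-degree in that round. At the end, agent $i$ forms
$$z_i=a_i+\sum_t\Big(\sum_{j:(j,i)\in\mathcal G^t}\rho_j^t-o_i^t\rho_i^t\Big).$$

*Step 2: Flooding.* For $(N-1)B$ rounds, every agent broadcasts all pairs $(j,z_j)$ that it knows.

Each window brings each pair to a new agent, until all agents have it. Every agent therefore learns $\sum_i z_i=\sum_i a_i$.

A sweep can *test* a list of thresholds, using one coordinate for each. For threshold $\tau$, agent $i$ contributes a fresh uniform element if $\deg f_i\ge\tau$, and zero otherwise. The test is *positive* if that coordinate of the sum is nonzero.

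### B. Search for the Largest Degree

*Step 1: Finding the level.* Sweep $r$ tests the thresholds $A_j(2)$ for $2^{r-1}\le j<2^r$. The agents continue as long as the last threshold of the sweep is positive. They then set $j$ to one plus the largest index that has tested positive, or to $1$ if there is none.

*Step 2: Descending the levels.* While $j>1$, one sweep tests
$$A_{j-1}^{[s]}(L),\qquad s=1,\dots,L-1.$$
The agents replace $L$ by the largest positive threshold, if there is one, and decrease $j$ by one.

The search maintains $L\le m<A_j(L)$, apart from a small probability of error. Each lower bound $L$ on the degree justifies a message with $L$ entries in the next sweep. The thresholds need not be computed in full, since an agent can stop once they exceed its own degree.

### C. Polynomial Optimization

Each agent rounds its $\ell$-th Chebyshev coefficient, $\ell\ge0$, to the nearest multiple of $\epsilon/(4(\ell+1)^2)$. The integer multipliers form its *rounded vector*.

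A final sweep sums the first $2L$ entries of the rounded vectors, padded with zeros. Each agent recovers the averaged polynomial and minimizes it to accuracy $\epsilon/2$, for instance by the semidefinite program used in [1].

## IV. Performance Analysis

### A. Accuracy, Privacy and Cost of the Algorithm

**Theorem 1.** Under Assumptions 1–3, the algorithm has the following properties.

1. With probability at least $1-\eta$, every agent outputs a point $x$ with $f(x)\le f^*+\epsilon$.
2. It always stops within $B\Lambda(N-1+K_\Lambda)$ rounds, where $\Lambda=\lambda(m)+\lfloor\log_2\lambda(m)\rfloor+1$. Every message has $O\big(Nm\,(N\log N+\log\frac m{\epsilon\eta})\big)$ bits.
3. If two input profiles have the same $m$ and the same sum of rounded vectors, then for every target the two laws of the view are within total variation distance $\delta$. In particular, the algorithm is $\delta$-hiding.

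*Proof.* See Appendix A.

### B. Lower Bounds

Call a round a *step* if its graph has at least one edge. The three lower bounds share the following setting.

**Assumption 4.** The algorithm is a $\delta$-hiding $(T,\Phi,\eta)$-solver up to degree $M$, with $\epsilon\le1/(4N)$. The first $T$ rounds contain $S$ steps. For some integers $c,k\ge2$ and some even integer $n\ge\max\{4,N,S,k+1\}$,
$$\Phi(m)=A_c(\max\{m,n\}),\qquad M\ge A_{k+c+3}(n).$$

The parameter $n$ absorbs the dependence of the message length on $N$, $\epsilon$ and $\eta$. In Corollary 5, $k$ will be $\lambda(M)$ minus a constant.

**Theorem 2.** Suppose that Assumptions 1–4 hold, and allow the coins of the agents to be arbitrarily correlated. If $S\le k$, then $\delta\ge p-2\eta-1/n$.

*Proof.* See Appendices B and C.

The hard instance is a random leaf of a tree with rapidly growing branching. A message may be long only if the degree is large, so its length is a prediction of the degree. An agent that does not hold the instance can improve this prediction by only one level of the tree per step.

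Without pre-shared keys, the agents must also collect a new and much longer key at each level. An eavesdropper who observes all of this collection can tell in which direction the information flows.

**Theorem 3.** Suppose that Assumptions 1–4 hold with independent coins. Let $J=\lfloor k/2\rfloor$ and $\delta'=\delta+\eta+3/n$. If $\delta'\le p/4$, then
$$S\ \ge\ J\log_{1/p}\frac{pJ}{4\delta'}.$$

*Proof.* See Appendices D and E.

**Theorem 4.** Suppose that Assumptions 1–4 hold with independent coins, and that $\eta\le1/(4k+4)$. Suppose that two agents are at distance at least $D\ge1$, in both directions, in the union of all the graphs $\mathcal G^t$. Let $\theta=\min\{1,p/(1-p)\}$. For every integer $0\le K\le n$,
$$S<k(D+K)+D\quad\Longrightarrow\quad \delta\ge p^K(8k)^{-1/\theta}.$$

*Proof.* See Appendix F.

### C. Complexity

Fix $p$ and $c\ge2$, and let $M\to\infty$. Put $\lambda=\lambda(M)$, $n=A_{\lambda-2}(2)$ and $\Phi(m)=A_c(\max\{m,n\})$. The other parameters may depend on $M$, provided that
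$$\epsilon\le\frac1{4N},\qquad \eta\le\delta\le\frac p9,\qquad \max\{N,1/\epsilon,1/\eta\}\le\sqrt n. \tag{1}$$
The last condition holds eventually for fixed parameters. Define
$$T_0=B\lambda\Big(N-1+\log_{1/p}\frac\lambda\delta\Big).$$
Let $\mathcal P_{N,B}$ be the bidirectional path on $N$ agents whose edges are present only in rounds divisible by $B$. It satisfies Assumption 2.

**Corollary 5.** Under Assumptions 1–3 and (1), consider $\delta$-hiding $(T,\Phi,\eta)$-solvers up to degree $M$.

- (i) On every graph sequence, the algorithm of Section III is such a solver with $T\le(1+o(1))T_0$.
- (ii) If $N$ is fixed, every such solver on $\mathcal P_{N,B}$ with independent coins has $T\ge(\frac12-o(1))T_0$.
- (iii) If $\log(1/\delta)/\log\lambda\to\infty$, every such solver on $\mathcal P_{N,B}$ with independent coins has $T\ge(1-o(1))T_0$.
- (iv) Even with pre-shared keys, every such solver on $\mathcal P_{N,B}$ has $T\ge B(\lambda-c-4)$ for large $M$.

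*Proof.* See Appendix G.

Table I shows that the factor $\lambda$ comes from combining two requirements. Dropping either one removes it.

**Table I.** Rounds for fixed $N,B,p,\epsilon,\eta,\delta$ satisfying (1), with independent coins and degrees at most $M$.

| Method | Degrees hidden | Message length governed by | Rounds |
|---|---|---|---|
| Flooding the rounded vectors | no | $m$ | $O(1)$ |
| One sweep padded to $M$ | yes | $M$ | $O(1)$ |
| Section III | yes | $m$ | $O(\lambda\log\lambda)$ |
| Any solver in Corollary 5(ii) | yes | $m$ | $\Omega(\lambda\log\lambda)$ |

## V. Related Work

The proxy method is from [2]. The eavesdropper and the goal of hiding dimensions are from [1]. Bit lower bounds for distributed optimization without privacy appear in [11], [12], and leakage bounds for maximum consensus appear in [13]. These works do not study the rounds needed to hide input lengths.

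The sweeps use known tools. Zero-sum masking goes back to Chaum [4] and is used for distributed optimization in [5]. Testing a disjunction by summing random field elements is folklore. Obtaining a key from what an eavesdropper misses is the principle of secret key agreement [6].

The closest earlier results concern private computation on unbounded inputs. Chor, Geréb-Graus and Kushilevitz [7] showed that addition can be computed privately over the nonnegative integers but not over all integers. Lindell, Nissim and Orlandi [8] studied when input sizes can be hidden in two-party computation. Anonymous broadcast of long messages can announce the lengths in a preliminary round [9], which requires room for every possible length. Kushilevitz [10] showed that privacy can force many rounds in two-party computation. We know of no earlier inverse-Ackermann round bound for hiding input lengths.

The search in Section III-B is related to unbounded searching [14], [15]. The hard instances follow the pattern of the large sets of Ketonen and Solovay [16], and the level-by-level argument is a form of round elimination [17]. The complex-analytic step in Lemma 7 is taken from lossy population recovery [18], [19, Proposition 9].

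## VI. Conclusion

With messages of finite bit length adapted to the largest degree, the degrees of local proxies cannot be hidden in a bounded number of rounds. For fixed parameters satisfying (1) and without pre-shared keys, the optimal worst-case number is $\Theta(\lambda\log\lambda)$. Two questions remain for constant $\delta$: the factor two in Corollary 5(ii), and the exact dependence on a growing number of agents.

## Appendix

### A. Proof of Theorem 1

*Step 1: Accuracy and cost.* A threshold greater than $m$ never tests positive. Hence $L\le m$ always holds, and the first search step ends with $j\le\lambda(m)$.

Sweep $r$ of that step is reached only if $2^{r-1}\le\lambda(m)\le m$. The step therefore has at most $\lfloor\log_2\lambda(m)\rfloor+1$ sweeps. The descent and the final sum have at most $\lambda(m)$ sweeps together. Every vector has at most $2m$ entries, and $\log q=O(N\log N+\log\frac m{\epsilon\eta})$. This proves part 2.

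In sweep $r$, the largest tested threshold not exceeding $m$, if there is one, tests negative with probability $1/q\le\eta w_r$. With probability at least $1-\eta$ this never happens.

In that case the first step finds $j=\lambda(m)$, so $L\le m<A_j(L)$. The descent preserves this relation because $A_j(L)=A_{j-1}^{[L]}(L)$. It ends with $m<2L$, so the final sweep includes all coefficients.

The Chebyshev coefficients of $f_i$ have absolute value at most $2$. Each entry of the final sum therefore has absolute value at most $36NL^2/\epsilon<q/2$, and it is recovered as an integer. Rounding changes $f$ by at most $\frac\epsilon8\sum_{\ell\ge1}\ell^{-2}<\epsilon/4$. Part 1 follows.

*Step 2: Privacy of one sweep.* Fix a target $i$. Call a masking broadcast of an agent $j\ne i$ *exposed* if it is delivered to $i$ in an observed round. Call the sweep *safe* if every agent has a path to $i$ along arcs of unexposed broadcasts, regardless of their order in time.

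Consider the digraph on the agents other than $i$ formed by the masking broadcasts that are not delivered to $i$. None of these is exposed. Every vertex reaches a strong component $C$ with no outgoing arc, and there are at most $N-1$ such components.

In each of the $K_r$ masking windows, some arc of the network leaves $C$. The broadcast carrying that arc must be delivered to $i$, since otherwise $C$ would have an outgoing arc in the digraph. If one of these $K_r$ rounds is unobserved, then $C$ reaches $i$ through unexposed broadcasts. The sweep is therefore unsafe with probability at most $Np^{K_r}\le\delta w_r$.

Suppose that the sweep is safe. For each $j\ne i$, choose an unexposed broadcast that carries the first arc of a shortest such path from $j$ to $i$. Condition on the contributions and on all other masks.

Each coordinate of $(z_j)_{j\ne i}$ is then an affine function of the chosen masks. Up to sign and transposition, its matrix is the out-degree Laplacian of the chosen broadcasts, with row and column $i$ removed. By the directed matrix-tree theorem [20], the determinant of this minor counts the spanning trees oriented toward $i$. That count lies between $1$ and $N^N<q$.

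Thus $(z_j)_{j\ne i}$ is uniform, and $z_i$ is determined by it and by $\sum_j a_j$. The view in the sweep is a function of the target's masks, the exposed masks and $(z_j)_j$. Its law therefore depends on the contributions only through their sum.

*Step 3: Privacy of the algorithm.* The rounds allotted to sweep $r$ depend only on $r$. With probability at least $1-\delta$, the set of observed rounds makes all sweeps safe. Condition on such a set.

The parameters of a sweep are determined by the earlier sums. In a testing sweep, the coordinates of the sum are independent. They are uniform for thresholds at most $m$ and zero otherwise. The final sum is determined by $L$, $q$ and the sum of the rounded vectors. By induction over the sweeps, the two profiles in part 3 give the same conditional law of the view. ∎

### B. The Hard Instances

Appendices B–F use Assumption 4. We may assume that nothing is sent after round $T$, and we count time in steps. For $L\ge n$, put
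$$R(L)=2^{n^2(A_c(L)+1)},\qquad \nu(L)=A_{c+1}(L)/2,\qquad \gamma=n^{-4}.$$
We have
$$\nu(L)\ge R(L)^{4n+3},\qquad (n+1)/R(L)\le\gamma. \tag{2}$$
The second inequality follows from $R(L)\ge2^{n^2}$. For the first, let $x=A_c(L)\ge n2^n$. Then $\log_2R(L)^{4n+3}\le10n^3x\le x^4$. Since $L\ge4$, we also have $A_{c+1}(L)\ge A_c^{[3]}(x)\ge2^{x^4+1}$.

*The tree.* Let $b=c+1$ and $G_h(L)=A_{b+h}(A_b(L))$ for $h\ge0$. The root has height $k+1$ and label $n$. A node of height $h\ge1$ and label $L$ has $\nu(L)$ children, with labels
$$G_{h-1}^{[s]}(L),\qquad 0\le s<\nu(L).$$
Assign the interval $[L,G_h(L))$ to a node of height $h$ and label $L$. Since $G_{h-1}\le A_{b+h-1}^{[2]}$,
$$G_{h-1}^{[\nu(L)]}(L)\le A_{b+h-1}^{[A_b(L)]}(L)\le G_h(L).$$
The intervals of the children are therefore disjoint and contained in the interval of their parent. All labels are even and less than $G_{k+1}(n)\le A_{k+c+3}(n)\le M$. Distinct leaf labels differ by a factor of at least $5$, because $G_0(L)\ge5L$.

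*The objectives.* To the leaf with label $L$, attach the polynomial of degree $L$
$$g(x)=-4y(1-y),\qquad y=\Big(\frac{1+x}2\Big)^{L/2}.$$
It satisfies Assumption 1 and has minimum $-1$.

If an agent holds $g$, then $f=g/N$. A correct output then satisfies $g(x)\le-3/4$, that is, $y\in[1/4,3/4]$. Since $(3/4)^5<1/4$, no output is correct for two different leaves.

Choose $g$ by walking down from the root, taking a uniform child each time. Let $d_1,\dots,d_{k+1}$ be the choices and $\mathbf d_r=(d_1,\dots,d_r)$. Let $L_0\le\dots\le L_{k+1}=\deg g$ be the labels along the walk. Call a message *$r$-long* if it has more than $A_c(L_r)$ bits. Let $E$ be the success event of Definition 1.

For agents $u\ne v$, write $\mathbb P$ for the law of the experiment when $u$ holds $g$, and $\mathbb Q$ when $v$ holds $g$. The event $E$ has probability at least $1-\eta$ under both. With target $u$, the two laws of $(g,\text{view})$ are within distance $\delta$. We use three facts.

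**(F1) Lengths reveal choices.** On $E$, for $1\le r\le k$, the length of an $r$-long message and $\mathbf d_{r-1}$ determine $d_r$. Indeed, the length lies between $A_c(L_r)$ and $A_c(L_{k+1})$. Both $L_r$ and $L_{k+1}$ lie in the interval of the child $d_r$, and the intervals of different children are disjoint. Also, on $E$, the output of any agent determines $d_{k+1}$.

**(F2) Short messages do not.** Fix $0\le r\le k$, an agent and an initial segment of steps. Consider the list of messages that the agent sends in that segment, or the list that it receives. Given $\mathbf d_r$, at most $R(L_r)$ such lists contain no $r$-long message.

Suppose that a guess of $d_{r+1}$ is computed from $\mathbf d_r$, this list and the coins. For fixed $\mathbf d_r$ and coins, the lists with no $r$-long message produce at most $R(L_r)$ guesses, while $d_{r+1}$ is uniform. Hence the probability that the list has no $r$-long message and the guess is right is at most $R(L_r)/\nu(L_r)\le\gamma$.

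**(F3) Conditional independence.** Suppose that the coins are independent. Condition on $\mathbf d_r$, on what an agent sends up to step $s$, and on what it receives up to step $s-1$ or up to step $s$.

The conditioning event is the intersection of an event about that agent's input and coins with an event about the inputs and coins of the others. These two sides are independent beforehand, so they remain independent. In particular, the coins of the side that does not hold $g$ are conditionally independent of $g$.

### C. Proof of Theorem 2

Fix $u\ne v$. Let $\sigma_r$ be the first step in which $u$ sends an $r$-long message, or $\infty$ if there is none. Then $\sigma_0\le\dots\le\sigma_k$. Call step $s$ *early* if, for some $1\le r\le k$, agent $u$ receives an $r$-long message in step $s$ although $s\le\sigma_{r-1}$. Let $Y$ be the event that some step is early.

Under $\mathbb P$, what $u$ receives in step $s$ is a function of the other agents' coins and of what $u$ sent before step $s$. If $s\le\sigma_{r-1}$, none of those sent messages is $(r-1)$-long. By (F1) and (F2), applied to each pair $(r,s)$,
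$$\mathbb P(E\cap Y)\le n^2\gamma. \tag{3}$$

An eavesdropper who knows $g$ recognizes an early step whenever it observes one. The first early step is observed with probability $p$, independently of the execution. Therefore
$$p\,\mathbb Q(Y)\le\delta+\eta+n^2\gamma. \tag{4}$$
Neither bound uses independence between the coins of different agents.

Now let $S\le k$. Under $\mathbb Q$, what $u$ sends in step $s$ is a function of its coins and of what it received earlier. By (F1) and (F2), outside a subset of $E$ of probability at most $k\gamma$, the following holds for every $s\le S$. If $u$ received no $(s-1)$-long message before step $s$, then it sends no $s$-long message in step $s$.

If in addition no step is early, induction on $s$ shows that no message sent or received by $u$ in step $s$ is $s$-long. In particular, $u$ receives no $k$-long message. On $E$, however, its output determines $d_{k+1}$. By (F2), this has probability at most $\gamma$.

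Thus $\mathbb Q(Y)\ge1-\eta-(k+1)\gamma$. Together with (4), this gives $\delta\ge p-2\eta-1/n$. ∎

### D. A Test for the Direction of Information Flow

From now on the coins are independent. Fix $u\ne v$, a level $0\le r\le k$, a step $s$ and an integer $0\le K\le n$.

Let $\kappa$ be the list of messages that $u$ receives before step $s$. Let $F$ be the event that none of them is $r$-long. Let $h$ consist of $\mathbf d_r$, the messages that $u$ sends up to step $s+K$, and the messages that it receives in steps $s,\dots,s+K-1$. The list $\kappa$ is not part of $h$ and plays the role of a secret key.

**Lemma 6.** Let $\mathcal C(h)$ be any set of at most $R(L_r)$ candidates for $d_{r+1}$. There is an event $Z$, determined by $g$, $h$ and auxiliary coins independent of the execution, such that
$$\mathbb P\big(F,\ d_{r+1}\in\mathcal C(h),\ \text{not }Z\big)\le\gamma,\qquad \mathbb Q(F\cap Z)\le\gamma.$$

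*Proof.* Write $R=R(L_r)$ and $d=d_{r+1}$. Let $h_0$ consist of $\mathbf d_r$ and what $u$ sends up to step $s$. Order the rest of $h$ as $\xi_1,\dots,\xi_{2K}$, where $\xi_{2a-1}$ is what $u$ receives in step $s+a-1$ and $\xi_{2a}$ is what it sends in step $s+a$. Put $h_j=(h_{j-1},\xi_j)$.

For odd $j$, (F3) shows that under $\mathbb P$ the item $\xi_j$ is independent of $g$ given $(\kappa,h_{j-1})$. For even $j$, the same is true under $\mathbb Q$. Let $\mu_j(\cdot\mid\kappa,h_{j-1})$ be its conditional law under $\mathbb P$ for odd $j$, and under $\mathbb Q$ for even $j$.

Define random maps backward, starting from $\mathcal C_{2K}=\mathcal C$. For each value of $h_{j-1}$ and each list $\kappa'$ with no $r$-long message, draw $R$ fresh independent samples from $\mu_j(\cdot\mid\kappa',h_{j-1})$, whenever this law is defined. Let $\mathcal C_{j-1}(h_{j-1})$ be the union of the sets $\mathcal C_j(h_{j-1},\xi)$ over all these samples $\xi$. The samples are the auxiliary coins.

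Each backward step multiplies the size bound by at most $R^2$, so $|\mathcal C_0|\le R^{4K+1}$. Let $j^*$ be the least $j$ with $d\in\mathcal C_j(h_j)$, and let $Z$ be the event that $j^*$ exists and is even.

Fix $j\ge1$ and work under the law that defines $\mu_j$. Condition on $g$, $\kappa$, $h_{j-1}$ and the map $\mathcal C_j$, and suppose that $F$ holds. The true $\xi_j$ and the $R$ samples drawn for $\kappa'=\kappa$ are then independent and identically distributed. Let $\pi$ be the probability that one such item $\xi$ has $d\in\mathcal C_j(h_{j-1},\xi)$.

The event $j^*=j$ requires the true item to have this property and all $R$ samples to lack it. Its probability is at most $\pi(1-\pi)^R\le1/R$. Hence
$$\mathbb P(F,\ j^*\text{ odd})\le K/R,\qquad \mathbb Q(F,\ j^*\text{ even and positive})\le K/R.$$

Under $\mathbb Q$, the value $h_0$ is a function of $\mathbf d_r$, $\kappa$ and the coins of $u$. Take the union of $\mathcal C_0(h_0)$ over all lists $\kappa$ with no $r$-long message. This set has at most $R^{4K+2}$ elements and is independent of $d$ given $\mathbf d_r$. By (2), $\mathbb Q(F,\ j^*=0)\le1/R$.

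Finally, $d\in\mathcal C(h)$ implies that $j^*$ exists. Both claims now follow from $(K+1)/R\le\gamma$. ∎

### E. Proof of Theorem 3

We keep the notation of Appendix C. For each $1\le r<k$, $1\le s\le S$ and $0\le K<S$, apply Lemma 6 with the following single candidate. It is the child that (F1) associates with the length of the longest message sent by $u$ up to step $s+K$, or an arbitrary child if there is none. Call the resulting event $Z_{r,s,K}$. There are at most $n^3$ such triples.

Let $W$ be the event that, for some $1\le r<k$ with $\sigma_{r+1}<\infty$, both of the following hold with $s=\sigma_{r-1}$ and $K=\sigma_{r+1}-\sigma_{r-1}$:

- all the steps $s,\dots,s+K-1$ are observed;
- the event $Z_{r,s,K}$ occurs.

The event $W$ is determined by $g$, the view and the auxiliary coins. Hence $\mathbb P(W)-\mathbb Q(W)\le\delta$.

If no step is early, the event $F$ of Lemma 6 holds at level $r$ for $s=\sigma_{r-1}$. By Lemma 6 and (4),
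$$\mathbb Q(W)\le\frac{\delta+\eta+n^2\gamma}p+n^3\gamma. \tag{5}$$

Under $\mathbb P$, the output of $v$ is a function of what $u$ sends and of the other agents' coins. By (F1) and (F2), $\mathbb P(E,\ \sigma_k=\infty)\le\gamma$.

Combine this with (3) and Lemma 6. With probability at least $1-\eta-(1+n^2+n^3)\gamma$, the event $E$ holds, no step is early, $\sigma_k\le S$, and the first exceptional event of Lemma 6 occurs for no triple. For every $1\le r<k$, the candidate for $(r,\sigma_{r-1},\sigma_{r+1}-\sigma_{r-1})$ is then correct by (F1). The corresponding event $Z$ therefore occurs.

For $r=1,3,\dots,2J-1$, the intervals of steps $[\sigma_{r-1},\sigma_{r+1})$ are disjoint. Their lengths $\ell_1,\dots,\ell_J$ sum to at most $S$. The observations are independent of the execution and of the auxiliary coins. By convexity, some interval is fully observed with conditional probability at least
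$$1-\prod_{a=1}^J(1-p^{\ell_a})\ \ge\ 1-\exp(-Jp^{S/J})=:w.$$
Thus $\mathbb P(W)\ge w-\eta-(1+n^2+n^3)\gamma$. With (5), this yields
$$w\le(1+1/p)\,\delta'\le2\delta'/p\le1/2.$$
Since $-\ln(1-w)\le2w$ on $[0,1/2]$, we obtain $Jp^{S/J}\le4\delta'/p$, which is the claim. ∎

### F. Proof of Theorem 4

The event $F$ of Appendix D is not determined by the view. The next lemma shows that probabilities restricted to $F$ can nevertheless be compared. Put $\Delta=2(\delta p^{-K})^\theta$.

**Lemma 7.** In the setting of Appendix D, let $Z$ be any event determined by $g$, $h$ and independent auxiliary coins. Then $|\mathbb P(F\cap Z)-\mathbb Q(F\cap Z)|\le\Delta$.

*Proof.* Let $X$ be the number of steps before $s$ in which $u$ receives an $r$-long message, and let $X'$ count the observed ones. Let $O$ be the event that steps $s,\dots,s+K-1$ are all observed. Define the polynomial
$$\psi(\omega)=\mathbb E_{\mathbb P}[\mathbf 1_Z\,\omega^X]-\mathbb E_{\mathbb Q}[\mathbf 1_Z\,\omega^X].$$
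We must bound $|\psi(0)|$. Clearly $|\psi|\le2$ on the unit disk.

For complex $|z|\le1$, the variable $\mathbf 1_O\mathbf 1_Z z^{X'}$ has modulus at most $1$. It is determined by $g$, the view and the auxiliary coins. The difference of its two expectations is $p^K\psi(1-p+pz)$. Hence $|\psi|\le2\delta p^{-K}$ on the disk with center $1-p$ and radius $p$.

If $p\ge1/2$, that disk contains $0$ and we are done. Otherwise let $a=(1-p)/p>1$. The function $\zeta\mapsto\psi\big(\frac{\zeta-1}{\zeta+1}\big)$ is analytic and bounded on the strip $0\le\operatorname{Re}\zeta\le a$. The map $\zeta\mapsto\frac{\zeta-1}{\zeta+1}$ sends the two edges of the strip into the boundaries of the two disks. Hadamard's three-lines theorem at $\zeta=1$ gives
$$|\psi(0)|\le2^{1-1/a}(2\delta p^{-K})^{1/a}=\Delta. \qquad ∎$$

Let $u_0,u_1,\dots$ alternate between the two distant agents, and put $t_r=r(D+K)$. Suppose that $u_r$ holds $g$. Let $e_r$ be the best probability of guessing $d_{r+1}$ from $\mathbf d_r$, what $u_r$ sends up to step $t_r$, and what it receives before step $t_r$.

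By (F3), knowing the coins of the other agents does not increase $e_r$. Also, $e_0=1/\nu(n)\le\gamma$.

Information travels at most one edge per step. Thus, when $u_r$ holds $g$, everything that $u_{r+1}$ receives before step $t_r+D$ is a function of the messages sent by $u_r$ up to step $t_r$ and the coins of the agents other than $u_r$. We call this the delay property.

Fix $0\le r<k$. Use Appendix D with $u=u_{r+1}$, $v=u_r$, level $r+1$ and $s=t_r+D$, so that $s+K=t_{r+1}$.

Under $\mathbb Q$, if $E$ holds and $F$ fails, then by (F1) the longest message in $\kappa$ reveals $d_{r+1}$. The delay property gives $\mathbb Q(\text{not }F)\le\eta+e_r$. Lemma 7, applied to the sure event, then gives
$$\mathbb P(\text{not }F)\le\eta+e_r+\Delta.$$

The optimal guess defining $e_{r+1}$ is a function of $(\kappa,h)$. Let $\mathcal C(h)$ collect its values over all lists $\kappa$ with no $(r+1)$-long message. By Lemmas 6 and 7,
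$$\mathbb P(F,\ \text{the guess is right})\le\mathbb P(F\cap Z)+\gamma\le\mathbb Q(F\cap Z)+\Delta+\gamma\le\Delta+2\gamma.$$
Adding the last two displays gives
$$e_{r+1}\le e_r+\eta+2\Delta+2\gamma.$$

Now suppose that $S<t_k+D$, and let $u_k$ hold $g$. On $E$, the output of $u_{k+1}$ determines $d_{k+1}$. By the delay property,
$$1-\eta\le e_k\le\gamma+k(\eta+2\Delta+2\gamma).$$
Since $(k+1)\eta\le1/4$ and $(2k+1)\gamma\le1/4$, we get $\Delta\ge1/(4k)$. Equivalently, $\delta\ge p^K(8k)^{-1/\theta}$. ∎

### G. Proof of Corollary 5

For (i), Theorem 1 gives $\Lambda\le\lambda+O(\log\lambda)$ and
$$K_\Lambda\le\log_{1/p}(\lambda/\delta)+O(\log N+\log\log\lambda).$$
The error term is $o(N+\log\lambda)$, so $T\le(1+o(1))T_0$. By (1), the messages have $O(\max\{m,n\}^4)$ bits, which is at most $\Phi(m)$ for large $M$.

For the lower bounds, let $k=\lambda-c-5$. Then
$$A_{k+c+3}(n)=A_{\lambda-2}(A_{\lambda-2}(2))=A_{\lambda-1}(2)\le M.$$
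On $\mathcal P_{N,B}$ we have $S=\lfloor T/B\rfloor$. Since $n\ge2^{\lambda-1}$, condition (1) gives $T_0/B=o(n)$. All claims are therefore immediate if $S>n$. Otherwise Assumption 4 holds for large $M$.

For (ii), we have $\delta'\le2\delta+3\delta/\sqrt n\le9\delta/4\le p/4$ for large $M$. Theorem 3 gives
$$S\ge J\log_{1/p}\frac{pJ}{9\delta}=\Big(\frac12-o(1)\Big)\lambda\log_{1/p}\frac\lambda\delta.$$
For fixed $N$, this is $(\frac12-o(1))T_0/B$.

For (iii), we have $\eta\le\delta\le1/(4k+4)$ for large $M$. Let $K$ be the largest integer with $p^K(8k)^{-1/\theta}>\delta$. Then $K=(1-o(1))\log_{1/p}(\lambda/\delta)$ and $0\le K\le n$. Theorem 4 with $D=N-1$ gives $S\ge k(N-1+K)=(1-o(1))T_0/B$.

For (iv), we have $\delta<p-2\eta-1/n$ for large $M$, so Theorem 2 gives $S\ge k+1$. ∎
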